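# Optimal estimation of molecular energies by single-qubit measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many copies of an $n$-qubit state are needed to estimate a molecular energy without entangling gates. For every molecular Hamiltonian, in all but an exponentially small fraction of orbital bases, we determine the worst-case answer at high precision. The bounds match up to a factor $O(\log^2 n)$ for the Jordan–Wigner encoding and $O((\log\log n)^2)$ for the Bravyi–Kitaev encoding. The answer is set by a basis-independent tensor norm, rather than by the Pauli coefficients. It is attained by single-qubit measurements with classical feed-forward, and no separable measurement does better. Feed-forward is essential. On irreducible two-body interactions in such bases, no choice of product measurements improves on term-by-term sampling by more than a constant. This covers all Pauli-basis grouping, shadow and derandomization schemes. Our protocol saves at least a factor $n$ over all of them, up to the same logarithms.

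## I. Introduction

Variational quantum algorithms repeatedly estimate the energy of a prepared state. Because entangling gates are noisy, one would like to do so by measuring the qubits individually.

Huang, Kueng and Preskill [1] designed such measurements by derandomizing classical shadows [2]. Other schemes bias the random bases or optimize groups of compatible terms [3–5], and some add shallow Clifford circuits [6]. These methods are usually evaluated against one another. Numerical lower bounds are available for small molecules and specified settings [7]. Ref. [1] left open whether its schedules are close to optimal, and how to treat observables that are not Pauli strings. Behind both questions is a more basic one: what is the best that single-qubit measurements can do?

We answer this question for delocalized orbitals. The schemes above fix all measurement axes before touching a copy, and we prove that this choice has a polynomial cost. Suppose instead that the axis for one qubit may depend on outcomes from other qubits of the same copy. Then any fixed-length even product of fermionic mode operators, in arbitrary orbitals, is almost as easy to estimate as one Pauli string. The resulting protocol is nearly optimal among all separable measurements. For example, it reduces the cost of the Hubbard model in plane waves from $\Theta(n^4/\varepsilon^2)$ to $O(n^2\log^2 n/\varepsilon^2)$ copies at accuracy $\varepsilon$.

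The closest earlier work is by Izmaylov, Yen and Ryabinkin [8]. They introduced feed-forward for measuring "mean-field" fragments of a Hamiltonian, found by a greedy heuristic. Our sequential observables belong to their class. Unitary partitioning [9, 10] measures sums of anticommuting terms, and other methods measure in rotated orbitals [11], but both use entangling circuits. The expansions defining our norm are Majorana tensor decompositions [12]. Our lower bounds use a testing method similar to that of Ref. [13], and the link between local measurements and tensor norms is familiar from data hiding [14]. The new contributions are the gate-free implementation of arbitrary Majorana tensor decompositions and the matching lower bounds.

Sec. II fixes notation. Sec. III bounds protocols without feed-forward, Sec. IV presents our protocol, and Sec. V establishes its optimality. Sec. VI discusses limitations. Examples and complete proofs follow in the appendices.

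## II. Fermionic background

We use *ternary-tree encodings* [15]. The $n$ qubits are the nodes of a rooted tree, and each has three downward links labelled $X,Y,Z$. The $2n+1$ links that do not end in a qubit are *legs*. The labels on the path from the root to a leg define a Pauli string, and these strings anticommute pairwise. The Majorana operators $\gamma_1,\dots,\gamma_{2n}$ are $2n$ of them, up to signs that we absorb into coefficients.

Let $h$ be the largest weight of a string, and set
$$\ell=3+\lceil\log_2h\rceil .$$
The Jordan–Wigner (JW) and parity encodings have $h=n$. The Bravyi–Kitaev (BK) encoding has $h=O(\log n)$.

For $v\in\mathbb R^{2n}$, put $\gamma(v)=\sum_av_a\gamma_a$. For even $k$, define a linear map from $k$-forms to Hermitian operators by
$$\Gamma(e_{a_1}\wedge\dots\wedge e_{a_k})=i^{k/2}\gamma_{a_1}\cdots\gamma_{a_k}\qquad(a_1<\dots<a_k).$$
For orthonormal vectors, $\Gamma(v_1\wedge\dots\wedge v_k)=i^{k/2}\gamma(v_1)\cdots\gamma(v_k)$. With $\tau=2^{-n}\operatorname{tr}$, we have $\tau(\Gamma(T)\Gamma(S))=\langle T,S\rangle$. The coefficient norms $\|T\|_1$ and $\|T\|_2$ are also the norms of the Pauli coefficients of $\Gamma(T)$.

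An *expansion* $T=\sum_\mu v_{\mu1}\wedge\dots\wedge v_{\mu k}$ has *size* $\sum_\mu\prod_j|v_{\mu j}|$. The smallest possible size is the nuclear norm $\Lambda(T)$. It is rotation invariant and satisfies $\|\Gamma(T)\|\le\Lambda(T)$. For $k=2$ equality holds, by the normal form of antisymmetric matrices. For $k=4$, Cauchy–Schwarz gives
$$\|T\|_1\le n^2\|T\|_2,\qquad \Lambda(T)\le 2n^{3/2}\|T\|_2. \tag{1}$$
The second bound comes from merging all terms that share their first three indices.

A *molecular Hamiltonian* is any number-conserving operator
$$H=E_0+\Gamma(T_2)+\Gamma(T_4),$$
and we write $\Lambda(H)=\Lambda(T_2)+\Lambda(T_4)$. With $\omega=\sum_pe_{2p-1}\wedge e_{2p}$, there is an orthogonal splitting
$$T_4=T^\circ+\omega\wedge A,$$
where $A$ is a number-conserving 2-form and $T^\circ$ is orthogonal to all terms of the second kind. At fixed electron number, $\Gamma(\omega\wedge A)$ acts as a one-body operator. We call $T^\circ$ the *irreducible interaction*.

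Fix an encoding, and let $H_U$ be $H$ after an orbital rotation $U\in U(n)$. A statement holds *in a typical basis* if it holds for $H_U$ with Haar probability at least $1-Ce^{-cn}$. Throughout, $c,C>0$ are absolute constants that may change between lines. Statements about typical bases assume that $n$ exceeds an absolute constant.

A protocol must estimate $\operatorname{tr}(H\rho)$ within $\varepsilon$, with failure probability at most $\delta\le1/3$, for every state $\rho$. We write

- $M_{\rm prod}$ for the fewest copies needed if each copy is measured by a tensor product of single-qubit POVMs;
- $M_{\rm sep}$ if each copy is measured by a POVM with fully separable elements;
- $M_{\rm all}$ if measurements are unrestricted.

In each case, measurements may depend on randomness and on earlier copies, and post-processing is arbitrary. Single-qubit measurements with feed-forward are separable.

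## III. Measurements without feed-forward

Sampling one Pauli term per copy estimates $\Gamma(T)$ from $O(\|T\|_1^2\log(1/\delta)/\varepsilon^2)$ copies. Our first result limits every improvement on this baseline by product measurements.

**Theorem 1 (Limit of measurement schedules).** *Let $H$ be any molecular Hamiltonian. In a typical basis, for $\varepsilon\le c\|T^\circ\|_2$,*
$$M_{\rm prod}\ge c\,n^4\|T^\circ\|_2^2\,\frac{\log(1/\delta)}{\varepsilon^2}.$$
*Under JW, the same bound divided by $(d+1)^2$ holds for computational-basis measurements preceded by nearest-neighbour Clifford circuits of depth $d$ on a line.*

See Appendices B.5–B.7 for the proof. By Eq. (1), term-by-term sampling attains the first bound when $H=\Gamma(T^\circ)$. Derandomization and its Pauli-basis successors can then save only a constant factor. This is consistent with the constant-factor reductions observed for qubit-wise grouping [16].

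## IV. Measurements with feed-forward

We define *sequential observables* recursively. The scalars $\pm1$ are sequential. Let $A_X,A_Y,A_Z$ be sequential on disjoint sets of qubits, let $q$ be a further qubit, and let $(c_X,c_Y,c_Z)$ be a real unit vector. Then
$$A=c_XX_qA_X+c_YY_qA_Y+c_ZZ_qA_Z \tag{2}$$
is sequential. To measure it, first measure the three $A_W$ in parallel, obtaining signs $s_W$. Then measure qubit $q$ along $(c_Xs_X,c_Ys_Y,c_Zs_Z)$. The last outcome is a sign with mean $\operatorname{tr}(A\rho)$.

**Lemma 1 (One vector).** *For every unit vector $v$, the operator $\gamma(v)$ is sequential. So is $i\gamma_b\gamma(v)$ for any leg $b$ with $v_b=0$. Both need at most $2h$ rounds of measurements.*

Several vectors supported on the same qubits require conflicting axes. For two vectors, a random recursion resolves this conflict at constant cost.

**Lemma 2 (Two vectors).** *For unit vectors $u,v$, the operator $\Gamma(u\wedge v)$ has an unbiased estimator with second moment at most $196$ in every state. It uses at most $2h$ rounds of single-qubit measurements on one copy.*

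For longer products we divide the tree. An *exit* of a connected set of qubits is a downward link to a qubit outside the set. A *cell* is a single qubit, or a connected set with at most one exit. A cell *holds* a vector if the vector is supported on legs attached to that cell.

Suppose the qubits are partitioned into cells and each of $v_1,\dots,v_k$ is held by a cell. A multi-qubit cell is *crossed* if an odd number of these vectors are held below its exit. The wedge $v_1\wedge\dots\wedge v_k$ is *separated* if, for some such partition, every multi-qubit cell holds at most two vectors. It is *clean* if, in addition, no crossed cell holds two.

A clean wedge factors over the cells into operators covered by Lemmas 1 and 2. Every wedge can be reduced to this case.

**Lemma 3 (Clean expansions).** *For even $k$, a wedge of $k$ unit vectors has an expansion into clean wedges of size at most $C^k\sqrt{k!}\,\ell^{k/2-1}$.*

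> **Algorithm 1 (Feed-forward estimation)**
>
> **Input:** an expansion of $H$, the encoding tree, one copy of $\rho$.
> **Output:** an unbiased estimate of $\operatorname{tr}(H\rho)$.
>
> 1. Draw a wedge from the expansion, with probability proportional to its size.
> 2. Expand it by Lemma 3, and draw a clean wedge in the same way.
> 3. Factor this wedge over its cells.
> 4. In each multi-qubit cell holding two vectors, make the random choices of Lemma 2.
> 5. Measure the resulting sequential observables, which act on disjoint qubits.
> 6. Combine the outcomes with the inverse sampling probabilities, and add $E_0$.

**Theorem 2 (Feed-forward guarantee).** *For even $k$ and any unit vectors $v_1,\dots,v_k$, the operator $\Gamma(v_1\wedge\dots\wedge v_k)$ has an unbiased single-copy estimator whose second moment is at most*
$$C^k\,k!\,\ell^{k-2}$$
*in every state. It uses at most $2h$ rounds of projective single-qubit measurements, without ancillas or entangling gates. Consequently, in every orbital basis,*
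$$M=O\!\left(\ell^2\Lambda(H)^2\,\frac{\log(1/\delta)}{\varepsilon^2}\right) \tag{3}$$
*copies suffice for any molecular Hamiltonian.*

Given any expansion of size $\lambda$, Eq. (3) holds with $\lambda$ in place of $\Lambda(H)$, and the classical work per copy is polynomial in $n$ and the length of the expansion. During a measurement, only the signs of axis components are updated. Under BK there are $O(\log n)$ rounds.

For one-body Hamiltonians, the second moment is at most $196\|H-E_0\|^2$. Thus every free-fermion energy can be estimated with the same worst-case number of copies as in its eigenbasis, up to a constant.

For two-body Hamiltonians, suppose $H$ is a constant plus a combination of products of two or four operators $\gamma(v)$ with $|v|=1$. If the coefficients have 1-norm $\lambda$, Wick's formula gives an expansion of size at most $7\lambda$. Hence Eq. (3) holds with the 1-norm of a Pauli expansion, a double factorization or a tensor hypercontraction [12], whichever is smallest.

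## V. Optimality

More elaborate local strategies cannot remove the dependence on $\Lambda(H)$.

**Theorem 3 (Optimal measurement cost).** *Let $H$ be any molecular Hamiltonian. In a typical basis, for $\varepsilon\le c\Lambda(H)/n^{3/2}$,*
$$c\,\Lambda(H)^2\,\frac{\log(1/\delta)}{\varepsilon^2}\;\le\;M_{\rm sep}\;\le\;C\ell^2\Lambda(H)^2\,\frac{\log(1/\delta)}{\varepsilon^2}.$$
*Algorithm 1, run on a smallest expansion, attains the upper bound.*

A polynomial saving does not require finding a smallest expansion.

**Corollary 1.** *Let $H$ be any molecular Hamiltonian. In a typical basis, for $\varepsilon\le c\|T^\circ\|_2$, Algorithm 1 with an expansion computable in polynomial time uses at most*
$$C\ell^2\left(M_{\rm prod}/n+M_{\rm all}\right)$$
*copies.*

Up to the factor $C\ell^2$, the protocol therefore either beats every product scheme by a factor $n$ or matches unrestricted measurements. Table 1 shows that the saving can be larger.

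| Observable | $\varepsilon^2M_{\rm prod}$ | $\varepsilon^2M$ for Algorithm 1 | $\varepsilon^2M_{\rm sep}$ |
|---|---|---|---|
| Occupation of a uniform orbital, JW | $\Theta(n^2)$ | $O(1)$ | $\Omega(1)$ |
| Hubbard ring in plane waves, JW | $\Theta(n^4)$ | $O(n^2\ell^2)$ | $\Omega(n^2)$ |
| Random normalized interaction, every basis and tree | $\Theta(n^4)$ | $O(n^3\ell^2)$ | $\Omega(n^3)$ |

*Table 1: Copy counts at constant confidence and small $\varepsilon$. See Appendix A.*

## VI. Conclusion and outlook

In delocalized orbitals, the cost of measuring an irreducible interaction with product measurements is set by its Pauli 1-norm. Feed-forward replaces this by its nuclear norm. Any further polynomial improvement requires entangled measurements.

Our lower bounds concern worst-case states. They do not exclude savings for states promised to have low energy or a fixed electron number. In a specially chosen basis, such as one of localized orbitals, Theorem 2 still holds but need not be optimal. We have not optimized constants, modelled feed-forward latency or run numerical benchmarks. It remains open to close the factor $\ell^2$ and to find near-smallest expansions efficiently.

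## Appendix A: Illustrative examples

The lower bounds here use Lemmas 6 and 7, and Eq. (B4). The upper bounds on $M_{\rm prod}$ in Table 1 come from term-by-term sampling.

### 1. One delocalized orbital

Take $H=\frac1n\sum_{p,q}a_p^\dagger a_q$ under JW, with $n$ even. Lemma 2 gives $O(1/\varepsilon^2)$ copies.

Let $B_1$ consist of the Majoranas $a_p+a_p^\dagger$ in the left half, and $B_2$ of the Majoranas $i(a_q^\dagger-a_q)$ in the right half. All $n^2/4$ entries of $T_B$ have modulus $1/(2n)$. Choosing $\Delta=\operatorname{sgn}T_B$ gives $M_{\rm prod}=\Omega(n^2/\varepsilon^2)$ for $\varepsilon\le1/8$.

### 2. The Hubbard model in plane waves

Take a ring with an even number $m=n/2$ of sites and unit couplings. Its real-space form shows that $\Lambda(H)=O(n)$. Comparing the empty and full states shows that $\|H-E_0\|=\Omega(n)$.

Order the plane waves by spin and then momentum, and use JW. The interaction is
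$$\frac1m\sum_{p_1-p_2+p_3-p_4\equiv0}a^\dagger_{p_1\uparrow}a_{p_2\uparrow}a^\dagger_{p_3\downarrow}a_{p_4\downarrow}.$$
Let $B_j$ consist of the Majoranas $a+a^\dagger$ in the $j$th quarter of the chain. An entry of $T_B$ has modulus $1/(8m)$ if exactly one of $p_1-p_2\equiv\pm(p_3-p_4)\pmod m$ holds, and vanishes otherwise. There are $\Theta(m^3)$ nonzero entries. Choosing $\Delta=\operatorname{sgn}T_B$ gives $M_{\rm prod}=\Omega(n^4/\varepsilon^2)$ for $\varepsilon\le c\sqrt n$. Clifford measurements on a line need depth $\Omega(n/\log n)$ to match Algorithm 1.

### 3. Interactions with no good basis

Let $T$ be a standard Gaussian irreducible interaction, so that $\|T\|_2=\Theta(n^2)$ with high probability. Fix $U$ and a set $B$ as in Appendix B.7. The function $\|(UT)_B\|_1$ has mean $\Theta(n^4)$ and is $n^2$-Lipschitz in $T$. It exceeds half its mean except with probability $e^{-cn^4}$.

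Take a union bound over at most $5^{2n}$ choices of $B$ and a sufficiently fine operator-norm net of $U(n)$ of size $e^{Cn^2}$. The Lipschitz bound in Appendix B.7 then gives $\|(UT)_B\|_1\ge cn^4$ for all bases and trees simultaneously.

A net on four unit spheres also gives $|\langle T,v_1\wedge\dots\wedge v_4\rangle|\le C\sqrt n$ for all unit vectors, with high probability. Choose $\Delta=\operatorname{sgn}(UT)_B$ for product measurements and $\Delta=(UT)_B$ for separable ones. We obtain $M_{\rm prod}=\Omega(n^8/\varepsilon^2)$ and $M_{\rm sep}=\Omega(n^7/\varepsilon^2)$ for $\varepsilon\le cn^2$. Rescaling to $\|T\|_2=1$ gives the last row of Table 1.

### 4. The factorial in Theorem 2 is necessary

Take $k$ multi-qubit cells, with $k$ Majoranas $e_{i,1},\dots,e_{i,k}$ in cell $i$. Put $v_j=k^{-1/2}\sum_ie_{i,j}$ and $T=v_1\wedge\dots\wedge v_k$. Let $\Delta$ be the determinant tensor. Hadamard's inequality gives $\|\Delta\|_{\rm inj}\le1$, while $\langle T_B,\Delta\rangle=k!\,k^{-k/2}$. Thus $M_{\rm sep}=\Omega(e^{-k}k!/\varepsilon^2)$ for small $\varepsilon$.

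## Appendix B: Additional details and proofs

An unbiased estimator for $O$ consists of a POVM $\{E_x\}$ and values $f(x)$ with $\sum_xf(x)E_x=O$. Its *cost* is $\|\sum_xf(x)^2E_x\|^{1/2}$, the square root of its largest second moment. We use two rules.

- **Products.** Multiplying estimators on disjoint qubits estimates the tensor product. The costs multiply, because the second-moment operators tensor.
- **Sampling.** If $O_\mu$ has cost at most $s_\mu$, then $\sum_\mu O_\mu$ has cost at most $\sum_\mu s_\mu$. Draw $\mu$ with probability proportional to $s_\mu$, and divide the result by this probability.

### 1. Proof of Lemma 1

Consider the measurement following Eq. (2). Averaging the last outcome leaves $\sum_Wc_Ws_WW_q$. In term $W$, summing over the outcomes of branch $W$ gives $A_W$, and the other two POVMs sum to the identity. So the estimator is unbiased. Induction and anticommutation also give $A^2=I$.

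At the root $q$ we have $\gamma(v)=\sum_WW_q\gamma^W(v)$. Here $\gamma^W(v)$ is the analogous operator for the subtree below link $W$, or a scalar if that link is a leg. By induction, $\gamma(v)$ is sequential with at most $h$ rounds.

Now number the qubits on the path from the root to $b$ as $1,\dots,m$. Relabel $X,Y,Z$ cyclically at each of them so that $\gamma_b=Z_1\cdots Z_m$. Since $v_b=0$,
$$\gamma(v)=\sum_{t=1}^mZ_1\cdots Z_{t-1}(X_tA_t+Y_tB_t).$$
The $A_t,B_t$ are real multiples of sequential observables on disjoint side branches. Hence
$$i\gamma_b\gamma(v)=\sum_{t=1}^m(X_tB_t-Y_tA_t)Z_{t+1}\cdots Z_m=F_m,$$
where $F_0=0$ and $F_t=X_tB_t-Y_tA_t+Z_tF_{t-1}$. Each $F_t$ is a real multiple of a sequential observable. Since $F_m^2=I$, the last multiple is $\pm1$. We measure the side branches first and then the path, using at most $2h$ rounds. ∎

### 2. Dividing the tree

A connected set $R$ is itself a ternary tree, whose exits become legs. Write $\gamma^R$ for its strings. If $R$ is a cell of a partition and holds $v$, then
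$$\gamma(v)=\gamma^R(v)\prod_{R'}\gamma^{R'}_{e(R')}. \tag{B1}$$
The product runs over the other cells on the path from the root to $R$, and $e(R')$ is the exit that this path takes.

**Lemma 4 (Factorization).** *Let $v_1,\dots,v_k$ be orthonormal, each held by a cell of a partition. Then $\Gamma(v_1\wedge\dots\wedge v_k)$ is, up to sign, a tensor product of Hermitian unitaries on the cells. On a multi-qubit cell $R$ the factor is proportional to*
$$(\gamma_e^R)^s\prod_{v_j\text{ held by }R}\gamma^R(v_j),$$
*where $s=1$ if $R$ is crossed with exit $e$, and $s=0$ otherwise.*

*Proof.* Multiply the identities (B1). Each vector held below the exit contributes one factor $\gamma^R_e$. This factor squares to $I$ and anticommutes with each $\gamma^R(v_j)$. On a single-qubit cell, the same reasoning applies with up to three exits. Every local factor is thus a product of anticommuting Hermitian unitaries, and is Hermitian up to a phase. The overall phase is real because the total operator is Hermitian. ∎

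The next statement is a form of standard tree balancing [17].

**Lemma 5 (Splitting).** *Assign nonnegative masses to the qubits of a multi-qubit cell $R$. Then $R$ can be partitioned into at most nine smaller cells, each of which is a single qubit or has at most half the mass. If $R$ is a whole tree, one qubit and at most four cells of at most half the mass suffice.*

*Proof.* Choose a weighted centroid $x$, whose removal leaves at most four components of at most half the mass. If $R$ has no exit, these components are cells.

Otherwise, also remove the lowest common ancestor $y$ of $x$ and the qubit carrying the exit. At most seven components remain. Their possible exits are the old exit and the links into $x$ and $y$. The component above $y$ contains no descendant of $y$. If $x\ne y$, the link into $x$ and the old exit cannot start in the same child subtree of $y$. So each component has at most one exit. ∎

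### 3. Proof of Lemma 2

For arbitrary $u,v$, put $m=(|u|^2+|v|^2)/2$. We prove the second-moment bound $196m^2$ by induction on the number of qubits. On one qubit, direct measurement gives at most $m^2$.

Give each qubit the mass $\sum_a(u_a^2+v_a^2)/2$, summed over its legs. Lemma 5 gives a qubit $R_0$ and cells $R_1,\dots,R_4$, some possibly empty. Their masses satisfy $m_i\le m/2$ for $i\ge1$. Let $u^i,v^i$ be the restrictions to $R_i$. Then
$$\Gamma(u\wedge v)=\sum_{i\ne j}\Gamma(u^i\wedge v^j)+\sum_iO_i,\qquad O_i=\Gamma(u^i\wedge v^i).$$

By Lemmas 1 and 4, each term of the first sum has cost at most $|u^i||v^j|$. That sum therefore has cost at most $\sum_{i\ne j}(|u^i|^2+|v^j|^2)/2=4m$.

By Eq. (B1), $O_i$ is the same expression in the strings of $R_i$ and acts only on $R_i$. Also $\|O_i\|\le m_i$. Estimate all the $O_i$ on the same copy, using induction, and add the results. For $i\ne j$, the product of two estimates has mean $\operatorname{tr}(O_iO_j\rho)\le m_im_j$. The second moment is thus at most
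$$m_0^2+196\sum_{i\ge1}m_i^2+\sum_{i\ne j}m_im_j\le 99m^2 .$$

The sampling rule gives total cost at most $(4+\sqrt{99})m<14m$. All random choices can be made in advance. They leave sequential observables on disjoint qubits, so $2h$ rounds suffice. ∎

### 4. Proofs of Lemma 3 and Theorem 2

**Separating the vectors.** Define $a_0=a_1=1$ and, for $k\ge2$,
$$a_k=49\sum_{\substack{k_1+\dots+k_9=k\\0\le k_i<k}}a_{k_1}\cdots a_{k_9}.$$
The series $G(x)=\sum_{k\ge1}a_kx^k$ satisfies $G=x+49[(1+G)^9-1-9G]$. By the analytic implicit function theorem, it converges near zero. Hence $b_k:=\sqrt{k!\,a_k}\le C^k\sqrt{k!}$.

We claim that a wedge of any number $k$ of unit vectors held by a cell $R$ has an expansion of size at most $b_k$ into wedges separated by partitions of $R$. We induct on $|R|$. The claim is immediate if $|R|=1$ or $k\le2$.

Otherwise, apply Lemma 5 with the squared entries of $v_3$ as masses. Let $v_j^i$ be the restriction of $v_j$ to the $i$th new cell. Expand the wedge over all assignments $\phi:\{1,\dots,k\}\to\{1,\dots,9\}$ of vectors to cells. Then apply the induction hypothesis inside each cell. There are three contributions.

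1. Constant assignments to single-qubit cells are already separated. They contribute at most $\sum_i|v_1^i||v_2^i|\le1\le b_k/7$.
2. Constant assignments to multi-qubit cells have $|v_3^i|\le1/\sqrt2$. They contribute at most $(b_k/\sqrt2)\sum_i|v_1^i||v_2^i|\le b_k/\sqrt2$.
3. For nonconstant assignments, put $k_i=|\phi^{-1}(i)|$. Since $\sum_\phi\prod_j|v_j^{\phi(j)}|^2=1$, Cauchy–Schwarz bounds their contribution by
$$\Big(\sum_{\phi\text{ nonconstant}}\prod_ib_{k_i}^2\Big)^{1/2}=\sqrt{k!\,a_k/49}=b_k/7.$$

As $2/7+1/\sqrt2<1$, the claim follows.

**Removing crossings.** This step uses the dyadic splitting familiar from triangular truncation [18]. Suppose a crossed cell holds $u$ and $v$. Its *spine* is the path from its top qubit to its exit, and has at most $h$ qubits. Every interval $J$ of the spine, together with its side branches, is a cell. Halving $J$ into $J_1,J_2$ gives
$$u^J\wedge v^J=u^{J_1}\wedge v^{J_2}+u^{J_2}\wedge v^{J_1}+\sum_{i=1,2}u^{J_i}\wedge v^{J_i}.$$
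Keep the two mixed terms and continue with the others. By Cauchy–Schwarz, the terms kept at one level have total size at most $\sum_J|u^J||v^J|\le|u||v|$.

After at most $\lceil\log_2h\rceil$ levels, each interval is one qubit with at most two side branches. Expanding over these three cells adds total size at most $3|u||v|$. In every resulting term, the vectors lie in different cells, in one single-qubit cell, or in one side branch. A side branch has no exit and so is not crossed. The parts of the spine above and below, with their branches, complete the partition.

We have removed the crossing at a factor at most $\ell$ in size. Whether other cells are crossed is unchanged.

If $k/2$ cells each hold two vectors, every exit has an even number of vectors below it, and no cell is crossed. So at most $k/2-1$ cells need this treatment. This proves Lemma 3. ∎

**Proof of Theorem 2.** Orthogonalize the vectors of a clean wedge within each cell. This preserves the wedge and does not increase its size. Normalize and apply Lemma 4. Each factor is a single-qubit observable, a Pauli string, or an operator from Lemma 1 or 2. At most $k/2$ factors need Lemma 2.

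The product and sampling rules now give cost at most $14^{k/2}b_k\ell^{k/2-1}$, as claimed. Sampling over an expansion of $H$ and taking a median of means gives Eq. (3).

Each term in Lemma 3 restricts every $v_j$ to a set of coordinates. Different terms use disjoint boxes in $\{1,\dots,2n\}^k$. There are thus at most $(2n)^k$ nonzero terms, and the construction takes polynomial time for fixed $k$. ∎

### 5. A testing bound

**Lemma 6.** *Let $D$ be traceless and Hermitian, with $g=\tau(HD)>0$. Suppose every allowed single-copy POVM satisfies*
$$\sum_x\frac{\tau(E_xD)^2}{\tau(E_x)}\le F. \tag{B2}$$
*If $\varepsilon\le g/(2\sqrt{\tau(D^2)})$, then every protocol needs*
$$M\ge\frac{g^2\log(1/\delta)}{160F\varepsilon^2}. \tag{B3}$$

*Proof.* Put $t=2\varepsilon/g$ and $z=2+t^2\tau(D^2)\in[2,3]$. The states
$$\rho_\pm=\frac{I+(I\pm tD)^2}{2^nz}$$
have energies differing by $4tg/z>2\varepsilon$. Their outcome probabilities obey $p_-(x)\ge\tau(E_x)/z$ and $p_+(x)-p_-(x)=4t\tau(E_xD)/z$. Therefore
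$$\mathrm{KL}(p_+\|p_-)\le\chi^2(p_+\|p_-)\le8t^2F.$$
By the chain rule, the relative entropy of the complete records is at most $8Mt^2F$, even for adaptive protocols. Distinguishing them with error at most $\delta$ requires relative entropy at least $(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac15\log\frac1\delta$. ∎

We also need the elementary bound
$$M_{\rm all}\ge c\|H-E_0\|^2\,\frac{\log(1/\delta)}{\varepsilon^2}\qquad(\varepsilon\le\|H-E_0\|/8). \tag{B4}$$
To see it, let $w\ge\|H-E_0\|$ be the spectral width. Mix the two extreme eigenvectors with probabilities $\frac12\pm2\varepsilon/w$, in the two possible orders. These states commute and their energies differ by $4\varepsilon$. Distinguishing them is a coin test with relative entropy $O(\varepsilon^2/w^2)$ per copy.

### 6. Terms that connect different cells

Fix a partition into cells and $k$ distinct multi-qubit cells $R_1,\dots,R_k$. Let $B_j$ be a set of Majoranas attached to $R_j$, and let $B=B_1\times\dots\times B_k$. For $\mathbf a\in B$, write
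$$e_{\mathbf a}=e_{a_1}\wedge\dots\wedge e_{a_k},\qquad \Gamma_{\mathbf a}=\Gamma(e_{\mathbf a}).$$
Let $T_B$ be the tensor with entries $T_{\mathbf a}=\langle T,e_{\mathbf a}\rangle$.

For a real tensor $\Delta$ on $B$, set $D=\sum_{\mathbf a}\Delta_{\mathbf a}\Gamma_{\mathbf a}$. If $T$ is the degree-$k$ part of $H$, then $\tau(HD)=\langle T_B,\Delta\rangle$ and $\tau(D^2)=\|\Delta\|_2^2$. Define
$$\|\Delta\|_{\rm inj}=\max_{|x_j|\le1}\langle\Delta,x_1\otimes\dots\otimes x_k\rangle,$$
and let $\|\cdot\|_{\rm nuc}$ be the dual norm.

**Lemma 7.** *Inequality (B2) holds with*

1. *$F=\|\Delta\|_{\rm inj}^2$ for separable measurements;*
2. *$F=3^k\|\Delta\|_\infty^2$ for product measurements;*
3. *$F=3(4d+1)^2\|\Delta\|_\infty^2$ for depth-$d$ Clifford measurements on a line, under JW with $k=4$.*

*Proof.* Refining a POVM cannot decrease the left side of (B2). So we may take its elements to be $2^n\mu(\psi)|\psi\rangle\langle\psi|$, where $\mu$ is a probability distribution. The left side is then $\mathbb E_\mu\langle D\rangle_\psi^2$.

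By Eq. (B1),
$$\Gamma_{\mathbf a}=P\otimes G^1_{a_1}\otimes\dots\otimes G^k_{a_k}.$$
Here $G^j_a=i\gamma^{R_j}_e\gamma_a^{R_j}$ if $R_j$ is crossed, and $G^j_a=\gamma_a^{R_j}$ otherwise. The signed Pauli string $P$ does not depend on $\mathbf a$, because reordering uses the same anticommutation relations for every $\mathbf a$. For fixed $j$, the $G^j_a$ anticommute pairwise.

*Separable measurements.* We may take each $\psi$ to be a product state. Put $x_j(a)=\langle G^j_a\rangle_\psi$. Every real unit combination of the $G_a^j$ squares to $I$, so $|x_j|\le1$. Hence $|\langle D\rangle_\psi|\le\|\Delta\|_{\rm inj}$. We also obtain $\sum_{\mathbf a}\langle\Gamma_{\mathbf a}\rangle_\psi^2\le1$.

*Product measurements.* Now the Bloch vectors of $\psi$ are independent and have mean zero. Expectations of Pauli strings with different supports are therefore orthogonal under $\mu$.

The support of $G^j_a$ is the path from a fixed qubit to the qubit carrying leg $a$. The fixed qubit carries the exit if $R_j$ is crossed, and is the top of $R_j$ otherwise. Thus at most $3^k$ tuples share a support, and
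$$\mathbb E\langle D\rangle^2\le3^k\sum_{\mathbf a}\Delta_{\mathbf a}^2\,\mathbb E\langle\Gamma_{\mathbf a}\rangle^2\le3^k\|\Delta\|_\infty^2 .$$

*Clifford measurements.* For a circuit $V$, the quantity $\mathbb E\langle D\rangle^2$ is the sum of $\Delta_{\mathbf a}^2$ over the strings that $V$ diagonalizes. Up to sign, these lie in the group generated by the $V^\dagger Z_qV$.

Under JW each $R_j$ is an interval, and at most $4d$ generators have light cones crossing its ends. Any other generator, restricted to $R_j$, commutes with all restricted generators. So the commutation form of the restricted group has rank at most $4d$ over $\mathbb F_2$. For $r$ anticommuting strings that rank is at least $r-1$. Hence at most $4d+1$ values of each $a_j$ occur.

Fix $a_1$. Distinct commuting quartic monomials share an even number of indices, so the remaining triples pairwise share exactly one. As in Fisher's inequality, their incidence vectors have the nonsingular Gram matrix $2I+\mathbf 1\mathbf 1^{\mathsf T}$. There are thus at most $3(4d+1)$ triples for each $a_1$. ∎

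### 7. Typical bases and the proof of Theorem 1

Apply Lemma 5 with unit masses for three levels. This gives at most $9^3$ cells with at most $n/8$ qubits each, so the four largest have $\Omega(n)$ qubits. A cell with $m\ge2$ qubits carries at least $2m-1$ Majoranas. We can therefore choose $B_1,\dots,B_4$ greedily, each of size $\Omega(n)$, so that all chosen Majoranas belong to different modes. Then $cn^4\le|B|\le n^4$.

**Lemma 8.** *Let $T$ be a number-conserving 4-form and let $U$ be Haar random. With probability at least $1-2e^{-cn}$,*
$$\|(UT)_B\|_1\ge cn^2\|T^\circ\|_2,\qquad\|(UT)_B\|_{\rm nuc}\ge c\Lambda(T^\circ).$$

*Proof.* We use three standard facts.

- The irreducible interactions form an irreducible real representation $\mathcal P$ of $U(n)$. It has highest weight $(1,1,0,\dots,0,-1,-1)$ and dimension $\binom n2^2-n^2$ [19].
- A polynomial $f$ of degree four in Gaussian variables satisfies $\|f\|_{L^4}\le9\|f\|_{L^2}$ [20].
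- If $f:U(n)\to\mathbb R$ is $L$-Lipschitz in Hilbert–Schmidt norm, then $\Pr[f\le\mathbb Ef-t]\le e^{-cnt^2/L^2}$ [21].

*Second moments.* Every monomial of $\omega\wedge A$ contains both Majoranas of some mode, and so is orthogonal to $e_{\mathbf a}$. Since $U\omega=\omega$, we have $(UT)_B=(UT^\circ)_B$.

Written in creation and annihilation operators, $\Gamma_{\mathbf a}$ has sixteen orthogonal terms of equal norm. Six conserve particle number. So the projection of $e_{\mathbf a}$ onto $\mathcal P$ has squared norm $3/8$. For every number-conserving $S$, Schur's lemma gives
$$\mathbb E\,(UT)_{\mathbf a}(US)_{\mathbf a}=\kappa\langle T^\circ,S\rangle,\qquad\kappa=\frac3{8\dim\mathcal P}\ge n^{-4}. \tag{B5}$$

*Mean of the nuclear norm.* By duality, choose $S$ with $\langle T^\circ,S\rangle=\Lambda(T^\circ)$ and $|\langle S,v_1\wedge\dots\wedge v_4\rangle|\le1$ for all unit vectors. Averaging over the rotations $e^{i\theta}I$ preserves both properties and makes $S$ number conserving. Then $\|(US)_B\|_{\rm inj}\le1$, and Eq. (B5) gives
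$$\mathbb E\|(UT)_B\|_{\rm nuc}\ge\kappa|B|\Lambda(T^\circ)\ge c\Lambda(T^\circ).$$

*Mean of the 1-norm.* Put $f(x)=\langle T^\circ,x_1\wedge\dots\wedge x_4\rangle$. Then $(UT)_{\mathbf a}$ has the law of $f(q)$, where $q$ is a uniformly random orthonormal 4-frame in $\mathbb C^n=\mathbb R^{2n}$.

Generate $q$ by complex Gram–Schmidt from standard Gaussian vectors in $\mathbb R^{2n}$:
$$g_j=r_jq_j+\sum_{i<j}z_{ij}q_i.$$
The coefficients are independent of one another and of $q$. The $z_{ij}$ are centred. The $r_j$ are chi variables with $2(n-j+1)$ degrees of freedom, so $\mathbb Er_j\ge\sqrt n$ for $n\ge7$. Multilinearity gives $\mathbb E[f(g)\mid q]=f(q)\prod_j\mathbb Er_j$. Jensen's inequality and Eq. (B5) now yield
$$\|f(q)\|_{L^4}\le n^{-2}\|f(g)\|_{L^4}\le9\sqrt{24}\,n^{-2}\|T^\circ\|_2\le45\|f(q)\|_{L^2}.$$
By Hölder's inequality, $\mathbb E|f(q)|\ge45^{-2}\|f(q)\|_{L^2}$. Summing over $B$ gives $\mathbb E\|(UT)_B\|_1\ge cn^2\|T^\circ\|_2$.

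*Concentration.* Replacing $U$ by $U'$ in one factor at a time shows that
$$\|UT^\circ-U'T^\circ\|_2\le4\|U-U'\|\,\|T^\circ\|_2,$$
and the same holds with $\Lambda$ in place of $\|\cdot\|_2$. For every 4-form $S$ we have $\|S_B\|_1\le n^2\|S\|_2$. We also have $\|S_B\|_{\rm nuc}\le24\Lambda(S)$, by expanding each wedge over permutations.

So the two functions of $U$ have Lipschitz constants at most $4n^2\|T^\circ\|_2$ and $96\Lambda(T^\circ)$. Each is at most a constant times the corresponding mean. Concentration finishes the proof. ∎

**Proof of Theorem 1.** Take $\Delta=\operatorname{sgn}(UT_4)_B$. Then $\tau(D^2)\le n^4$, and Lemma 8 gives $g\ge cn^2\|T^\circ\|_2$. Apply Lemma 6 with parts 2 and 3 of Lemma 7. ∎

### 8. Proofs of Theorem 3 and Corollary 1

It remains to control $K=\Gamma(T_2)+\Gamma(\omega\wedge A)$. Since $K=H-E_0-\Gamma(T^\circ)$, we have $\|K\|\le\|H-E_0\|+\Lambda(T^\circ)$.

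Reversing the order of Majorana products is a transposition followed by a unitary conjugation, so it preserves the operator norm. It negates quadratic terms and fixes quartic ones. Hence both summands of $K$ have norm at most $\|K\|$. In particular, $\Lambda(T_2)\le\|K\|$.

After an orbital rotation, $A=\sum_p\alpha_pe_{2p-1}\wedge e_{2p}$. With the commuting operators $z_p=i\gamma_{2p-1}\gamma_{2p}$,
$$\Gamma(\omega\wedge A)=\sum_{p\ne q}\alpha_qz_pz_q .$$
This is an expansion of size at most $n\|\alpha\|_1$.

To bound the operator norm from below, we may assume $\sum_p\alpha_p\ge0$, by changing the overall sign. Choose a state in which the $z_p$ are independent, with mean $1$ if $\alpha_p>0$ and mean $1/2$ otherwise. Then $\sum_p\langle z_p\rangle\ge n/2$ and $\sum_q\alpha_q\langle z_q\rangle\ge\|\alpha\|_1/4$. For $n\ge16$, it follows that
$$\|K\|\ge\|\Gamma(\omega\wedge A)\|\ge(n/8-1)\|\alpha\|_1\ge n\|\alpha\|_1/16.$$
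Thus diagonalization gives an expansion of $K$ of size at most $17\|K\|$, and
$$\Lambda(H)\le18\Lambda(T^\circ)+17\|H-E_0\|. \tag{B6}$$

**Proof of Theorem 3.** The upper bound is Theorem 2. If $\|H-E_0\|\ge\Lambda(H)/34$, the lower bound follows from Eq. (B4).

Otherwise, Eq. (B6) gives $\Lambda(T^\circ)\ge\Lambda(H)/36$. By Lemma 8, in a typical basis there is a tensor $\Delta$ with $\|\Delta\|_{\rm inj}\le1$ and $g=\langle(UT_4)_B,\Delta\rangle\ge c\Lambda(H)$. Fixing three indices of $\Delta$ leaves a vector of norm at most one, so $\|\Delta\|_2\le n^{3/2}$. Lemma 6 and part 1 of Lemma 7 give the claim. ∎

**Proof of Corollary 1.** Expand $T^\circ$ as in Eq. (1), and expand $K$ by diagonalization. This takes polynomial time, and the total size is at most $C(n^{3/2}\|T^\circ\|_2+\|H-E_0\|)$. Insert this size into Eq. (3), and compare with Theorem 1 and Eq. (B4). ∎
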